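\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\MI}{\mathsf I}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}

\title{Low-Dimensional Adaptation Beyond the First Reflow:\\
One-Step Generation in Logarithmically Many Rounds}
\author{Claude}
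\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectified flow (RF) that is trained once needs, in the worst case, a number of sampling steps polynomial in the intrinsic dimension $k$ of the target. Reflow is meant to remove this cost by retraining. We prove that a conditional form of reflow does so for every bounded target, while keeping all of its regression problems regular. Each round fits a velocity by least squares, recovers from real data the noise that the stochastic RF sampler would have used, and hands a blurred summary of this noise to the next round. After $O(\log(k/\delta\varepsilon))$ rounds, a single evaluation of a fitted map samples the $\delta$-perturbed target with total variation error $O(\varepsilon)$, up to regression errors that add across rounds. The Lipschitz constant of this map, and the Sobolev norms of the denoisers that must be learned on the way, are polynomial in $k/\delta\varepsilon$ and independent of the ambient dimension. We assume no smoothness or log-concavity of the target and no accuracy of Jacobians. We also show that $\log k$ rounds are necessary for schemes of this type, and that the Lipschitz constant must grow polynomially in $k$.
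\end{abstract}

\section{Introduction}
Rectified flow \cite{liu} has two parts. A velocity is learned by least squares, and it is then retrained (\emph{reflow}) until very few sampling steps suffice. The first part is now well understood. Roy, Rinaldo and Sarkar \cite{roy} proved that the first rectified flow and its stochastic version STOC-RF need $\tilde O(k/\varepsilon)$ steps on targets of intrinsic dimension $k$. A more elaborate sampler needs $\tilde O(\sqrt k)$ evaluations \cite{chen} (see also \cite{wang}), and no sampler that only queries an approximation of the first velocity can do better \cite{xun}. Any further gain has to come from retraining.

The second part has no comparable theory. The general result is that one of the first $K$ exact reflows has straightness defect $O(1/K)$ \cite{liu}; see \cite{bansal,pham,hertrich} for what can and cannot be said beyond it. This gives no control on the functions that have to be learned, and such control is the main issue. If every function could be learned, one would simply regress the output of the sampler on its seed. But the general bounds on this flow map come from Gr\"onwall's inequality, and are exponential in the squared diameter of the data over the squared noise level \cite{gao}. Other guarantees for few-step generation place structural assumptions on the target \cite{yakovlev}, or solve variational problems over distributions in place of regressions \cite{cheng}.

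We ask whether a few rounds of regression, each with a polynomially regular solution, can produce a one-step generator for an arbitrary low-dimensional target. The answer is yes. Our contributions are the following.
\begin{enumerate}
\item \textbf{A reflow that converges exponentially:} We introduce \emph{conditional reflow}, in which each round conditions on blurred noise from the earlier rounds. The information about the data that this noise leaves undetermined decays like $\sqrt k\,e^{-K/50}/\delta$ in $K$ rounds, up to a logarithm (Theorem \ref{thm:conv}). The rate is the same for every target.

\item \textbf{Regularity in every round:} The Sobolev norm of the denoiser in round $j$ has an upper bound of order $3^jk$, up to a logarithm (Theorem \ref{thm:reg}). This is polynomial over logarithmically many rounds. It holds when the earlier velocities are learned ones.

\item \textbf{One-step generation:} We obtain the total variation guarantee of \cite{roy} with one evaluation of a polynomially Lipschitz map, in place of $\tilde O(k/\varepsilon)$ steps (Theorem \ref{thm:one}). Proposition \ref{prop:lower} gives lower bounds on the number of rounds and on the Lipschitz constant.
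\end{enumerate}

The scheme borrows from several sources. Repeatedly sending a Gaussianized posterior through a noisy channel is the posterior matching principle of feedback communication \cite{sk,sf}. Recovering the noise of a stochastic sampler from data is known as DDPM inversion \cite{huberman}. Reflow has been combined with real data in \cite{lee} and with added noise in \cite{hertrich}, and velocities have been conditioned on latent variables in \cite{guoschwing}. Progressive distillation \cite{salimans} also uses logarithmically many rounds, but its regression targets are flow maps. The new parts here are the contraction for arbitrary targets and the regularity bound.

\textbf{Notation.} We write $\gamma$ for the standard Gaussian law in any dimension, $\MI$ for mutual information, and $\KL_\gamma(V\mid A)=\E\,\KL(\Law(V\mid A)\,\|\,\gamma)$. For a random vector, $\Var$ is the trace of the covariance. The symbol $\lesssim$ hides absolute constants only.

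\section{Background and Preliminaries}
\subsection{Rectified flow with a code}
Let $X\sim p_1$ take values in the unit ball of $\R^d$. A \emph{code} is a random vector $C$ defined jointly with $X$. Let $X_0\sim\gamma$ be independent of $(X,C)$ and put $X_t=tX+(1-t)X_0$. The RF velocity given the code is
\[
v_t(x,c)=\E[X-X_0\mid X_t=x,\ C=c].
\]
It solves the usual least squares problem, with $C$ as an extra input. The empty code gives the first rectified flow. One Euler step from $t=0$ to $t=1$ returns $\E[X\mid C]$. So we want a code that is nearly standard Gaussian, in order to draw it at sampling time, and that nearly determines $X$ in a stable way.

\subsection{Stochastic localization and STOC-RF}
The stochastic localization (SL) process \cite{eldan} is $U_s=sX+W_s$, where $W$ is a Brownian motion independent of $(X,C)$. Define the denoiser and its error by
\[
m_s(u,c)=\E[X\mid U_s=u,\ C=c],\qquad m_s=m_s(U_s,C),\qquad D(s)=\E|X-m_s|^2 .
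\]
Put $\Sigma_s=\Cov(X\mid U_s,C)$ and $I(s)=\MI(X;U_s\mid C)$. We have $0\le D\le1$ and the standard identities \cite{eldan,gsv}
\begin{equation}\label{eq:ids}
\nabla_um_s=\Sigma_s,\qquad D'(s)=-\E\|\Sigma_s\|_F^2,\qquad I(s)=\frac12\int_0^sD(r)\,dr .
\end{equation}
If $s=t^2/(1-t)^2$, then $(X,C,X_t)$ and $(X,C,tU_s/s)$ have the same law. Hence
\begin{equation}\label{eq:vm}
v_t(x,c)=\frac{m_s(sx/t,c)-x}{1-t},
\end{equation}
and learning $v$ is the same as learning $m$. The \emph{innovation}
\begin{equation}\label{eq:innov}
B_s=U_s-\int_0^sm_r\,dr
\end{equation}
is a Brownian motion independent of $C$. Under the same change of time, the equation $dU_s=m_s(U_s,C)\,ds+dB_s$ is STOC-RF with Langevin coefficient $(1-t)/t$ \cite{roy}. Thus $B$ is the seed of STOC-RF.

\section{Stochastic localization and reflow: the conditional scheme}\label{sec:scheme}
Going from the seed $B$ to the sample $X$ requires solving a differential equation. Going from $X$ to $B$ only requires the integral \eqref{eq:innov}, along a path that is known in advance. Our scheme uses the second direction alone.

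\paragraph{Time grids.} Fix an integer $K\ge9$, a horizon $S\ge e^3$ and a step ratio $h\in(0,1]$. We use a fine grid and a coarse grid,
\[
s_i=S(1+h)^{i-N}\quad(0\le i\le N),\qquad r_0=0,\quad r_b=S(1+1/K)^{b-M}\quad(1\le b\le M),
\]
where $N$ and $M$ are the least integers with $s_1\le 1/S$ and $r_1\le1/S$. Put $\Delta_b=r_b-r_{b-1}$. In RF time these are U-shaped, logit-uniform grids of the kind studied in \cite{roy}.

\paragraph{Conditional reflow.} Start from the empty code $C_0$. Round $j=1,\dots,K$ has three steps.
\begin{enumerate}
\item \emph{Fit.} Learn an approximation $\widehat m^j_s(u,c)$ of the denoiser $m^j$ of the code $C_{j-1}$. We treat it as a fixed measurable map into the unit ball.

\item \emph{Recover the noise.} Given $(X,C_{j-1})$, draw a fresh path $U_s=sX+W_s$ and independent times $\tau_i$, uniform on $[s_{i-1},s_i]$. Set $\beta_s=0$ for $s<s_1$, and $\beta_s=\widehat m^j_{\tau_i}(U_{\tau_i},C_{j-1})$ for $s_i\le s<s_{i+1}$, $1\le i<N$. Compute
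\begin{equation}\label{eq:Z}
Z_b=\Delta_b^{-1/2}\Big(U_{r_b}-U_{r_{b-1}}-\int_{r_{b-1}}^{r_b}\beta_s\,ds\Big),\qquad 1\le b\le M .
\end{equation}

\item \emph{Blur and append.} With $Z=(Z_1,\dots,Z_M)$ and a fresh $G\sim\gamma$, put $V=(Z+G)/\sqrt2$ and $C_j=(C_{j-1},V)$.
\end{enumerate}
We write $D_j$ and $I_j$ for the functions $D$ and $I$ of the code $C_j$. The drift error of round $j$ is $\cE_j=\int_0^S\E|\beta_s-m^j_s|^2ds$.

\paragraph{Why a round makes progress.} Blurring keeps the next regression problem regular, but it could also erase what the seed knows about $X$. Information carried by the conditional \emph{mean} of the seed survives blurring. The next lemma shows that this mean is always large.

\begin{lemma}\label{lem:bias}
For every code and every $r>0$, we have $\E\Var(m_r\mid X,C)\le-rD'(r)$. Consequently
\[
\int_0^r\E\big|\E[X-m_s\mid X,C]\big|^2ds\ \ge\ rD(r).
\]
\end{lemma}
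\begin{proof}
Given $(X,C)$, the vector $U_r$ is Gaussian with covariance $rI_d$. The Gaussian Poincar\'e inequality and \eqref{eq:ids} give the first claim. The integrand in the second equals $D(s)-\E\Var(m_s\mid X,C)$, which is at least $(sD(s))'$.
\end{proof}

The quantity $rD(r)$ acts as the dimension that remains at resolution $r^{-1/2}$. It controls the gain from one round.

\begin{proposition}\label{prop:round}
For $1\le j\le K$, $s>0$ and $0<r\le S$,
\[
I_j(s)\le I_{j-1}(s)-\frac r5D_{j-1}(r)+\frac r2D_{j-1}(s)+\frac{I_{j-1}(r)}{2K}+3\cE_j+\frac1S .
\]
Moreover $I_j(s)\le I_{j-1}(s)$ and $\KL_\gamma(C_j)\le\KL_\gamma(C_{j-1})+\cE_j/2$.
\end{proposition}
The proof is in Appendix \ref{app:round}.

\section{Main Results}
\subsection{Low-dimensionality of the target}
As in \cite{roy}, dimension is measured by a covering number at one polynomially small scale.

\begin{assumption}\label{ass:dim}
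The support of $p_1$ lies in the unit ball. For some $k\ge1$, it can be covered by at most $S^k$ balls of radius $S^{-1/2}$.
\end{assumption}
Other radii reduce to this case by scaling. From now on, $H=2k\log S$ and $h\le1/H$.

\subsection{Velocity errors and regression classes}
The error of round $j$ is its excess least squares risk,
\[
\varepsilon_{{\rm v},j}^2=\int_0^S\E\big|\widehat m^j_s(U_s,C_{j-1})-m^j_s(U_s,C_{j-1})\big|^2ds .
\]
By \eqref{eq:vm}, this is the mean squared velocity error with time weight $2t/(1-t)$. Here $C_{j-1}$ is the code produced by the \emph{learned} fields of the earlier rounds. So each error is measured on the distribution on which that round is trained.

\begin{definition}\label{def:class}
The class $\cV_j$ consists of the measurable fields $f_s(u,c)$ with values in the unit ball such that
\begin{enumerate}[label=(\alph*),nosep]
\item $f$ is $1$-Lipschitz in $u$;
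\item $f$ is $C^1$ in $c$, and $\nabla_cf$ is bounded when $c$ ranges over a bounded set;
\item $\int_0^S\E\|\nabla_cf_s(U_s,C_{j-1})\|_F^2\,ds\le3^jH$.
\end{enumerate}
\end{definition}
Condition (c) is a gradient budget on the training distribution. It does not ask that $\nabla_c\widehat m^j$ be close to $\nabla_cm^j$.

\subsection{Convergence rate of conditional reflow}
\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass:dim} hold, let $S^{-1/2}\le\delta\le1$, and put
\[
\cR=\frac{\sqrt H}{\delta}\,e^{-K/50}+\sum_{j=1}^K\varepsilon_{{\rm v},j}^2+K\Big(hH+\frac1S\Big)+\frac{H}{\delta\sqrt S}.
\]
Then $\KL_\gamma(C_K)+I_K(\delta^{-2})\lesssim\cR$. The RF velocity $v$ of the code $C_K$ satisfies
\begin{equation}\label{eq:straight}
\int_0^{1-\delta}\E|X-X_0-v_t(X_t,C_K)|^2dt\lesssim\cR .
\end{equation}
\end{theorem}

\textbf{Exponential straightening.} The left side of \eqref{eq:straight} is the conditional form of the crossing functional for which \cite{liu} proves the rate $O(1/K)$. Here it decays exponentially, down to the regression errors. The last two terms of $\cR$ are controlled by the choice of grid.

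\textbf{No amplification of errors.} The errors of the rounds are added, with no factor that grows in $K$, $k$ or $d$. Every round is trained on true samples of $p_1$, so the data distribution cannot drift from round to round.

\subsection{Regularity of the regression problems}
Let $q_j(c\mid x)$ be the density of $C_j$ given $X=x$, with respect to $\gamma$. Put
\[
\cJ_j=\E|\nabla_c\log q_j(C_j\mid X)|^2,\qquad \cJ_0=0 .
\]

\begin{theorem}\label{thm:reg}
Let Assumption \ref{ass:dim} hold and let $0\le j\le K$. Suppose that $\widehat m^i\in\cV_i$ and $\varepsilon_{{\rm v},i}\le1$ for all $i\le j$. Then $\cJ_j\le3^{j+1}H$, and the exact denoiser $m^{j+1}$ of the code $C_j$ belongs to $\cV_{j+1}$.
\end{theorem}

Thus one may train round $j$ within $\cV_j$ at no loss, since the class contains the function to be learned. In particular, the hypotheses hold for exact regression.

\subsection{One-step generation}
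The last regression predicts $X$ from $C_K$. We use the truncated square loss
\[
\ell(x,y)=\min\{1,|x-y|^2/\delta^2\},
\]
so that a rare large error costs only its probability.

\begin{theorem}\label{thm:one}
Let $k\ge1$ and $\delta,\varepsilon\in(0,1)$. Set
\[
S=\Big(\frac{8k}{\delta\varepsilon}\Big)^8,\quad A=\frac{\sqrt H}{\delta\varepsilon^2},\quad K=\lceil50\log A\rceil,\quad h=\frac{\varepsilon^2}{KH},\quad \Lambda=3^{K/2}A .
\]
Let Assumption \ref{ass:dim} hold, and suppose that $\widehat m^j\in\cV_j$ and $\varepsilon_{{\rm v},j}\le1$ for all $j\le K$. Let $\widehat F$ minimize $\E\,\ell(X,F(C_K))$ over the $\Lambda$-Lipschitz maps $F$, up to an additive error $\varepsilon_{\rm F}^2$. For independent standard Gaussian vectors $\Gamma$ and $X_0$, put
\[
Y=(1-\delta)\widehat F(\Gamma)+\delta X_0 .
\]
Then
\[
\TV(\Law(Y),\Law(X_{1-\delta}))\lesssim\varepsilon+\Big(\sum_{j=1}^K\varepsilon_{{\rm v},j}^2\Big)^{1/2}+\varepsilon_{\rm F}.
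\]
\end{theorem}

\textbf{Adaptation to low dimension.} There are $K=O(\log(8k/\delta\varepsilon))$ rounds. All gradient budgets are at most $3^KH\le3A^{57}$, and $\Lambda\le2A^{29}$. None of these quantities depends on $d$. The seed $\Gamma$ has $KMd=O(d\log^3(8k/\delta\varepsilon))$ coordinates.

\textbf{Cost of training.} A training pair $(X,C_K)$ takes $KN=\tilde O(k/\varepsilon^2)$ evaluations. Within a round they do not depend on one another, so only $K$ sequential batches are needed. No sampler is simulated during training. The lower bound of \cite{xun} does not apply, because it concerns access to the first velocity alone.

\subsection{Lower bounds}
\begin{proposition}\label{prop:lower}
Let $p_1$ be uniform on $n$ points of the unit ball with pairwise distances at least $1$. Let $k=\log n$ be sufficiently large.
\begin{enumerate}[label=(\alph*)]
\item Let $C_j=(C_{j-1},(Z^j+G^j)/\sqrt2)$ with fresh $G^j\sim\gamma$. The vector $Z^j$ may have any dimension and any dependence on $X$, provided it is standard Gaussian given $C_{j-1}$. Then every map $F$ satisfies
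\[
\PP(|F(C_K)-X|<1/2)\le\exp(-k\,2^{-K-2}).
\]
\item Suppose that $F$ is $\Lambda$-Lipschitz and that $\PP(|F(\Gamma)-X|\le1/4)\ge1/2$ for some coupling of $\Gamma\sim\gamma$ with $X$. Then $\Lambda\ge\sqrt k/6$.
\end{enumerate}
\end{proposition}
This target satisfies Assumption \ref{ass:dim}. By (a), order $\log k$ rounds remain necessary if the noise of STOC-RF is replaced by any exactly Gaussian seed, including one obtained from optimal transport.

\section{Conclusions}
Low-dimensional adaptation extends beyond the first reflow. Logarithmically many rounds of conditional velocity regression give a one-step generator for any bounded target, and all functions involved are polynomially regular in the intrinsic dimension. Both the contraction and the regularity come from the identification of STOC-RF with stochastic localization.

\textbf{Limitations.} The theorems concern a modified reflow with a longer seed, and say nothing about the original iteration. Our polynomial exponents are large, far from the lower bound $\sqrt k$, and we have not optimized them. As in \cite{roy}, regression errors enter as parameters: we bound the regularity of the functions to be learned, but not sample size, network size or optimization time. We report no experiments.

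\appendix
\section*{Appendix}
Appendix \ref{app:facts} states the standard facts that we use. Appendix \ref{app:main} proves Proposition \ref{prop:round} and the three theorems. Appendix \ref{app:lower} proves the lower bounds.

\section{Standard facts}\label{app:facts}
Let $\cF_s=\sigma(C,U_r:r\le s)$.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Filtering} \cite[Chapters 7 and 8]{ls}. The law of $X$ given $\cF_s$ depends only on $(U_s,C)$. The process $B$ is an $(\cF_s)$-Brownian motion. For square integrable $f=f(X,C)$, we have $d\,\E[f\mid\cF_s]=\Cov(f,X\mid\cF_s)\,dB_s$. By the It\^o isometry,
\[
\int_0^\infty\E\|\Cov(f,X\mid\cF_s)\|_F^2\,ds\le\E|f|^2 .
\]

\item \emph{Entropy bounds} \cite{lehec}. Add to a Brownian motion the integral of a bounded adapted drift $u$. The law of the sum has relative entropy at most $\frac12\E\int|u_s|^2ds$ with respect to Wiener measure. Also, $\KL(\nu\|\gamma)\ge\frac12|\int z\,d\nu|^2$.

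\item \emph{Smoothing} \cite[Chapter 5]{bgl}. Let $Z\sim\nu$ and $G\sim\gamma$ be independent, and let $q$ be the $\gamma$-density of $(Z+G)/\sqrt2$. Then $\int|\nabla\log q|^2q\,d\gamma\le2\,\KL(\nu\|\gamma)$. Indeed, let $J(t)$ be the relative Fisher information along the Ornstein--Uhlenbeck flow. Then $e^{2t}J(t)$ is nonincreasing, so $\KL(\nu\|\gamma)\ge\int_0^tJ\ge\frac12(e^{2t}-1)J(t)$. Take $e^{2t}=2$.

\item \emph{Hypercontractivity and isoperimetry} \cite{bgl}. For independent $Z,G\sim\gamma$ and $p>1$, we have $\|\E[f(Z)\mid Z+G]\|_p\le\|f(Z)\|_{(1+p)/2}$. The open $t$-neighborhood of a set of Gaussian measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+t)$, where $\Phi$ is the normal distribution function.
\end{enumerate}

\section{Proof of main results}\label{app:main}
\subsection{Proof of Proposition \ref{prop:round}}\label{app:round}
Write $C=C_{j-1}$, $m=m^j$, $D=D_{j-1}$, $I=I_{j-1}$ and $\cE=\cE_j$.

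\paragraph{Step 1: The new block is nearly Gaussian.}
Let $\widehat B_s=U_s-\int_0^s\beta_r\,dr$. Then
\[
\widehat B_s=B_s+\int_0^s(m_r-\beta_r)\,dr=W_s+\int_0^s(X-\beta_r)\,dr .
\]
Given the times $\tau_i$, the drift $\beta$ is adapted to $(\cF_s)$. In particular $\E|X-\beta_s|^2=D(s)+\E|m_s-\beta_s|^2$. The vector $Z$ consists of normalized increments of $\widehat B$. Apply (F2) to each of the two representations, and then use data processing and convexity of relative entropy. This gives
\begin{equation}\label{eq:kl}
\KL_\gamma(V\mid C)\le\KL_\gamma(Z\mid C)\le\frac\cE2,\qquad \KL_\gamma(Z\mid X,C)\le I(S)+\frac\cE2 .
\end{equation}
The bound on $\KL_\gamma(C_j)$ follows from the chain rule.

\paragraph{Step 2: Reduction to the information about $X$.}
Let $U'_s=sX+W'_s$, where $W'$ is a further independent Brownian motion. Given $(X,C)$, the vectors $U'_s$ and $V$ are independent. The chain rule gives
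\[
I_j(s)=\MI(X;U'_s\mid C,V)=I(s)-\MI(V;U'_s\mid C).
\]
Hence $I_j\le I$. This also settles the case $r<r_1$, since then $rD(r)\le1/S$.

Otherwise, let $n\ge1$ be the largest index with $r_n\le r$, and let $V_{\le n}=(V_1,\dots,V_n)$. The same conditional independence gives
\[
\MI(V;U'_s\mid C)\ge\MI(V_{\le n};U'_s\mid C)=\MI(V_{\le n};X\mid C)-\MI(V_{\le n};X\mid C,U'_s).
\]
The vector $V_{\le n}$ is computed from $C$, the path of $U$ up to time $r$, and independent randomness. Observing this path together with $U'_s$ is equivalent to one observation at time $r+s$, because $U_r+U'_s$ is sufficient for $X$. So the last term is at most $I(r+s)-I(s)\le rD(s)/2$. Therefore
\begin{equation}\label{eq:red}
I_j(s)\le I(s)-\MI(V_{\le n};X\mid C)+\frac r2D(s).
\end{equation}

\paragraph{Step 3: The conditional mean of the exact innovation.}
Let $Z^0_b=\Delta_b^{-1/2}(B_{r_b}-B_{r_{b-1}})$, and let $\bar m_b$ be the average of $m_s$ over $[r_{b-1},r_b]$. Then
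\[
\E[Z^0_b\mid X,C]=\Delta_b^{1/2}\,\E[X-\bar m_b\mid X,C].
\]
Since $\bar m_b$ is $\cF_{r_b}$-measurable, $\E|X-\bar m_b|^2\ge D(r_b)$. Convexity of the variance and Lemma \ref{lem:bias} give
\[
\E\big|\E[Z^0_b\mid X,C]\big|^2=\Delta_b\big(\E|X-\bar m_b|^2-\E\Var(\bar m_b\mid X,C)\big)\ge\Delta_bD(r_b)+\int_{r_{b-1}}^{r_b}uD'(u)\,du .
\]
Put $\alpha^0=\E[Z^0_{\le n}\mid X,C]$. Summing over $b\le n$ and integrating by parts,
\[
\E|\alpha^0|^2\ge r_nD(r_n)-\int_0^{r_n}D+\sum_{b\le n}\Delta_bD(r_b).
\]
The function $D$ is nonincreasing and $\Delta_{b+1}\le(1+1/K)\Delta_b$. So the sum is at least $(1-1/K)\int_{r_1}^{r_n}D$. Also $r_n\ge9r/10$, because $K\ge9$. Hence
\begin{equation}\label{eq:mean}
\E|\alpha^0|^2\ge\frac9{10}\,rD(r)-\frac{2I(r)}K-\frac1S .
\end{equation}

\paragraph{Step 4: Passing to the learned drift.}
Put $\alpha=\E[Z_{\le n}\mid X,C]$. By Cauchy--Schwarz on each block, $\E|\alpha-\alpha^0|^2\le\cE$. Since $|\alpha^0|^2\le\frac98|\alpha|^2+9|\alpha-\alpha^0|^2$, we get $\E|\alpha|^2\ge\frac89\E|\alpha^0|^2-8\cE$. The conditional mean of $V_{\le n}$ is $\alpha/\sqrt2$. By (F2) and \eqref{eq:kl},
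\[
\MI(V_{\le n};X\mid C)=\KL_\gamma(V_{\le n}\mid X,C)-\KL_\gamma(V_{\le n}\mid C)\ge\frac14\E|\alpha|^2-\frac\cE2\ge\frac29\E|\alpha^0|^2-3\cE .
\]
Combining this with \eqref{eq:red} and \eqref{eq:mean} proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:conv}}
\paragraph{Step 1: Total information and drift error.}
Let $\bar X$ be the center nearest to $X$ in the cover of Assumption \ref{ass:dim}. Apply \eqref{eq:ids} with $\bar X$ as the code. This gives
\[
I_0(S)\le\MI(\bar X;U_S)+\MI(X;U_S\mid\bar X)\le k\log S+\frac S2\E|X-\bar X|^2\le H .
\]
Hence $I_j(S)\le H$ for every $j$.

For $\tau\le s$, the martingale property of $m^j$ gives
\[
\E|\widehat m^j_\tau-m^j_s|^2=\E|\widehat m^j_\tau-m^j_\tau|^2+D_{j-1}(\tau)-D_{j-1}(s).
\]
Average over $\tau\in[s_{i-1},s_i]$, and integrate over $s\in[s_i,s_{i+1}]$. The second interval is $1+h$ times as long as the first. Sum over $i$, and note that $[0,s_1]$ contributes at most $s_1$. We obtain
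\begin{equation}\label{eq:drift}
\cE_j\le s_1+(1+h)\Big(\varepsilon_{{\rm v},j}^2+\int_0^SD_{j-1}\Big)-\int_{s_1}^SD_{j-1}\le2\varepsilon_{{\rm v},j}^2+2hH+\frac2S .
\end{equation}
Proposition \ref{prop:round} now gives $\KL_\gamma(C_K)\lesssim\cR$.

\paragraph{Step 2: A potential that averages over scales.}
For $0<L\le S$, let $\omega_L(s)=\min\{1,\sqrt{L/s}\}$, and let $\xi\ge L$ be a random variable with $\PP(\xi>s)=\omega_L(s)$. Define
\[
\Psi_j(L)=\E\,I_j(\min\{\xi,S\})=\frac12\int_0^SD_j(s)\,\omega_L(s)\,ds .
\]
Then $I_j(L)\le\Psi_j(L)$. We claim that, with $\rho=49/50$,
\begin{equation}\label{eq:rec}
\Psi_j(L)\le\Big(1+\frac1K\Big)\Psi_{j-1}(\rho^2L)+3\cE_j+\frac1S+\frac H5\sqrt{\frac LS}.
\end{equation}

Write $D=D_{j-1}$. When $\xi\ge S$, use $I_j(S)\le I_{j-1}(S)$. When $\xi=s<S$, use Proposition \ref{prop:round} with $r=s/25$. The density of $\xi$ is $\frac12\sqrt L\,s^{-3/2}$, so the two terms that involve $D$ lower the potential by
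\begin{align*}
\int_L^S\frac{\sqrt L}{50\sqrt s}\Big(\frac{D(s/25)}5-\frac{D(s)}2\Big)ds
&=\frac{\sqrt L}{50}\Big(\int_{L/25}^{S/25}\frac{D(s)}{\sqrt s}\,ds-\frac12\int_L^S\frac{D(s)}{\sqrt s}\,ds\Big)\\
&\ge\frac{\sqrt L}{100}\int_{L/25}^S\frac{D(s)}{\sqrt s}\,ds-\frac H5\sqrt{\frac LS}.
\end{align*}
The last line uses $\int_{S/25}^SD(s)s^{-1/2}ds\le10H/\sqrt S$. Next, for all $s>0$,
\[
\omega_L(s)-\frac1{50}\sqrt{L/s}\;\mathbf 1\{s\ge L/25\}\le\omega_{\rho^2L}(s).
\]
Indeed, for $s<L/25$ both sides equal $1$. For $s\ge L/25$ the left side is at most $1$ and at most $\rho\sqrt{L/s}$. Finally, the term $I_{j-1}(r)/(2K)$ contributes at most $\Psi_{j-1}(L)/(2K)\le\Psi_{j-1}(\rho^2L)/K$. This proves \eqref{eq:rec}.

\paragraph{Step 3: Iteration.}
Use $D_0\le1$ for $s\le H$, and $\int_0^SD_0\le2H$ for the rest. For every $L'\le S$ this gives
\[
\Psi_0(L')\le\frac{\sqrt{L'}}2\int_0^S\frac{D_0(s)}{\sqrt s}\,ds\le2\sqrt{HL'} .
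\]
Apply \eqref{eq:rec} $K$ times, starting from $L=\delta^{-2}$. Since $(1+1/K)^K\le e$ and $\sum_{i\ge0}\rho^i=50$,
\[
I_K(\delta^{-2})\le e\Big(\frac{2\rho^K\sqrt H}\delta+3\sum_{j=1}^K\cE_j+\frac KS+\frac{10H}{\delta\sqrt S}\Big)\lesssim\cR .
\]

\paragraph{Step 4: Concentration of the posterior.}
Let $X'$ be an independent copy of $X$ given $C_K$. Let $P_x=\mathcal N(x/\delta,I_d)$, and let $\bar P=\E[P_X\mid C_K]$. Then $\E\,\KL(P_X\|\bar P)=I_K(\delta^{-2})$. The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is at most the relative entropy. Between $P_x$ and $P_{x'}$ it equals
\[
2-2e^{-|x-x'|^2/(8\delta^2)}\ge\frac29\,\ell(x,x').
\]
The triangle inequality through $\bar P$ therefore yields
\begin{equation}\label{eq:pair}
\E\,\ell(X,X')\le18\,I_K(\delta^{-2})\lesssim\cR .
\end{equation}
In particular $D_K(0)=\frac12\E|X-X'|^2\le2\,\E\,\ell(X,X')\lesssim\cR$. By \eqref{eq:vm}, the left side of \eqref{eq:straight} equals
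\[
\frac12\int_0^{(1-\delta)^2/\delta^2}\frac{D_K(s)}{\sqrt s}\,ds\le D_K(0)+I_K(\delta^{-2})\lesssim\cR .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:reg}}
Put $g_j(x,c)=\nabla_c\log q_j(c\mid x)$. We prove by induction that $\cJ_j\le3^{j+1}H$, and that $\log q_j$ is $C^1$ in $c$, with $\log q_j$ and $g_j$ bounded for bounded $c$, uniformly in $x$. There is nothing to prove for $j=0$.

\paragraph{Step 1: The conditional density of the new block.}
In round $j$, write $C=C_{j-1}$ and $Z=Z(X,C,\zeta)$, where $\zeta=(W,(\tau_i)_i)$ is independent of $(X,C)$. Let $\varphi$ be the density of $\mathcal N(0,I/2)$. Given $X=x$ and $C=c$, the block $V$ has Lebesgue density
\[
p(v\mid x,c)=\E_\zeta\,\varphi\big(v-Z(x,c,\zeta)/\sqrt2\big).
\]
By \eqref{eq:Z}, $Z$ is a standard Gaussian vector that depends on $W$ alone, plus a bounded term. By Definition \ref{def:class}(b), that term is $C^1$ in $c$ with locally bounded gradient. Hence $p$ is $C^1$ in $(v,c)$. On bounded sets of $(v,c)$, uniformly in $x$, it is bounded above and away from zero, and its gradient is bounded. Since $q_j(c,v\mid x)=q_{j-1}(c\mid x)\,p(v\mid x,c)/\gamma(v)$, the qualitative claims follow.

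\paragraph{Step 2: Recursion for the Fisher information.}
We have $g_j=(g_{j-1}+a,\ b)$, where
\[
a=\nabla_c\log p(V\mid X,C)=\E\big[(\nabla_cZ)^\top G\mid X,C,V\big],\qquad b=\nabla_v\log\frac{p(V\mid X,C)}{\gamma(V)} .
\]
The vector $G$ is independent of $(X,C,\zeta)$. So $\E[a\mid X,C]=0$ and $\E|a|^2\le\E\|\nabla_cZ\|_F^2$. In particular
\[
\cJ_j=\cJ_{j-1}+\E|a|^2+\E|b|^2 .
\]
For fixed $x$ and $\zeta$, the path $U_s=sx+W_s$ does not depend on $c$. This is why no Gr\"onwall factor app ears. Cauchy--Schwarz on each block of \eqref{eq:Z}, and Definition \ref{def:class}(c), give
\[
\E\|\nabla_cZ\|_F^2\le\int_0^S\E\|\nabla_c\beta_s\|_F^2\,ds\le(1+h)3^jH .
\]
Since $H\ge6$, we have $h\le1/6$, and \eqref{eq:drift} gives $\cE_j\le H$. By (F3) and \eqref{eq:kl}, $\E|b|^2\le2H+\cE_j\le3H$. Therefore
\[
\cJ_j\le\cJ_{j-1}+\frac76\,3^jH+3H\le3^{j+1}H .
\]
The last inequality uses $\cJ_0=0$ when $j=1$, and the induction hypothesis when $j\ge2$.

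\paragraph{Step 3: The next denoiser.}
Given $U_s=u$ and $C_j=c$, the law of $X$ is proportional to
\[
e^{\langle u,x\rangle-s|x|^2/2}\,q_j(c\mid x)\,p_1(dx).
\]
Differentiating its mean gives $0\preceq\nabla_um^{j+1}_s\preceq I_d$ and
\[
\nabla_cm^{j+1}_s(u,c)=\Cov\big(X,\,g_j(X,c)\mid U_s=u,\ C_j=c\big).
\]
So conditions (a) and (b) of Definition \ref{def:class} hold. Fact (F1) with $f=g_j(X,C_j)$ gives
\[
\int_0^S\E\|\nabla_cm^{j+1}_s\|_F^2\,ds\le\cJ_j\le3^{j+1}H,
\]
which is condition (c). \qed

\subsection{Proof of Theorem \ref{thm:one}}
With the stated parameters, $e^{-K/50}\sqrt H/\delta\le\varepsilon^2$ and $KhH=\varepsilon^2$. The two terms of $\cR$ with $S$ in the denominator are also $O(\varepsilon^2)$. Hence $\cR\lesssim\varepsilon^2+\sum_j\varepsilon_{{\rm v},j}^2$. Write $C=C_K$, and write $\E_c$ and $\PP_c$ for conditioning on $C=c$. Let $X'$ be as in \eqref{eq:pair}.

\paragraph{Step 1: A robust center of the posterior.}
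Let $\chi(a)=\min\{1,(4a-2)_+\}$ and define
\[
w(x,c)=\chi\big(\PP_c(|x-X'|\le\delta)\big),\qquad F(c)=\frac{\E_c[X\,w(X,c)]}{\max\{1/2,\ \E_cw(X,c)\}} .
\]
Then $|F|\le1$. Fix $c$, and put $\eta=\E_c\ell(X,X')$, $w=w(X,c)$ and $w'=w(X',c)$. Markov's inequality gives $\PP_c(w<1)\le4\eta$. If $ww'>0$, the $\delta$-balls around $X$ and $X'$ both have conditional mass above $1/2$, so they intersect. In that case $|X-X'|^2\le4\delta^2\ell(X,X')$.

Suppose that $\eta\le1/8$. Then $\E_cw\ge1/2$, so $F(c)$ is a weighted mean. Jensen's inequality gives
\[
\E_c\big[w|X-F(c)|^2\big]\le2\,\E_c\big[ww'|X-X'|^2\big]\le8\delta^2\eta .
\]
Thus $\E_c\ell(X,F(c))\le12\eta$. This bound is trivial when $\eta>1/8$. By \eqref{eq:pair}, $\E\,\ell(X,F(C))\lesssim\cR$.

\paragraph{Step 2: The gradient of the center.}
Put $J(c)=\E_c|g_K(X,c)|^2$. Let $f(x,c)$ be a scalar or vector function with $|f|\le1$ that is locally Lipschitz in $c$, uniformly in $x$. For almost every $c$,
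\[
\nabla_c\E_cf=\E_c\nabla_cf+\Cov(f,g_K\mid C=c),
\]
and the covariance has Frobenius norm at most $\sqrt{J(c)}$. Hence $|\nabla_cw|\le4\sqrt J$. The numerator and the denominator of $F$ then have gradients of norm at most $5\sqrt J$. So $F$ is locally Lipschitz and $\|\nabla F\|_F\le20\sqrt J$.

\paragraph{Step 3: A Lipschitz version.}
Let $\vartheta=1/\Lambda$ and $\Gamma_\vartheta=\Gamma\cos\vartheta+G\sin\vartheta$, where $\Gamma,G\sim\gamma$ are independent. Put $F_\vartheta(c)=\E[F(\Gamma_\vartheta)\mid\Gamma=c]$. By Gaussian integration by parts, the Lipschitz constant of $F_\vartheta$ is at most $\cot\vartheta\le\Lambda$. At every angle, the velocity of the rotation is a standard Gaussian vector independent of the position. So every locally Lipschitz $f$ satisfies
\[
\E|f(\Gamma_\vartheta)-f(\Gamma)|\le\vartheta\int\|\nabla f\|_F\,d\gamma .
\]
Let $q$ be the $\gamma$-density of $C$. Then $|\nabla\log q|=|\E_cg_K|\le\sqrt J$. It follows that
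\begin{align*}
\E|F_\vartheta(C)-F(C)|&\le\E\big[q(\Gamma)\,|F(\Gamma_\vartheta)-F(\Gamma)|\big]\\
&\le\E|(qF)(\Gamma_\vartheta)-(qF)(\Gamma)|+\E|q(\Gamma_\vartheta)-q(\Gamma)|\le22\,\vartheta\sqrt{\cJ_K}.
\end{align*}
By Theorem \ref{thm:reg} and the choice of $\Lambda$, this is $O(\delta\varepsilon^2)$. The loss $\ell$ is $(2/\delta)$-Lipschitz in its second argument. Since $F_\vartheta$ is a competitor in the last regression,
\[
\E\,\ell(X,\widehat F(C))\lesssim\cR+\varepsilon^2+\varepsilon_{\rm F}^2 .
\]

\paragraph{Step 4: Total variation.}
Two Gaussians with covariance $\delta^2I_d$ and means $(1-\delta)x$ and $(1-\delta)y$ are at total variation distance at most $\sqrt{\ell(x,y)}$. Replacing $C$ by $\Gamma$ costs at most $\sqrt{\KL_\gamma(C)/2}$, by Pinsker's inequality. Therefore
\[
\TV(\Law(Y),\Law(X_{1-\delta}))\le\sqrt{\KL_\gamma(C)/2}+\sqrt{\E\,\ell(X,\widehat F(C))}.
\]
Theorem \ref{thm:conv} and Step 3 finish the proof. \qed

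\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\paragraph{Part (a).}
For each atom $x$, let $\pi_j(x)=\PP(X=x\mid C_j)$. Condition on $C_{j-1}$ and apply (F4) to $f(z)=\PP(X=x\mid Z^j=z,\ C_{j-1})$. This function takes values in $[0,1]$ and has mean $\pi_{j-1}(x)$. So for $p>1$,
\[
\E[\pi_j(x)^p\mid C_{j-1}]\le\pi_{j-1}(x)^{p'},\qquad p'=\frac{2p}{1+p},\qquad 1-\frac1{p'}=\frac12\Big(1-\frac1p\Big).
\]
Start from $p=2$ and apply this $K$ times. The final exponent $p_0$ satisfies $p_0-1\ge2^{-K-1}$. Hence
\[
\sum_x\E\,\pi_K(x)^2\le n^{1-p_0}\le\exp(-k\,2^{-K-1}).
\]
At most one atom is at distance less than $1/2$ from $F(C_K)$. So the probability in question is at most $\E\max_x\pi_K(x)\le(\sum_x\E\,\pi_K(x)^2)^{1/2}$.

\paragraph{Part (b).}
Let $E_x=\{c:|F(c)-x|\le1/4\}$ and $a_x=\PP(X=x,\ \Gamma\in E_x)$. Then $a_x\le\min\{\gamma(E_x),e^{-k}\}$ and $\sum_xa_x\ge1/2$. Put $t=\min\{1/(4\Lambda),\sqrt k\}$. The open $t$-neighborhoods of the sets $E_x$ are disjoint. For large $k$ we have $\Phi^{-1}(a_x)\le-\sqrt k$. Since $(\log\Phi)'(u)\ge-u$, fact (F4) gives
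\[
1\ge\sum_x\Phi(\Phi^{-1}(a_x)+t)\ge\frac12\,e^{t\sqrt k/2}.
\]
So $t\le2\log2/\sqrt k$, which implies $\Lambda\ge\sqrt k/6$. \qed

\end{document}
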